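# Celebrities without Ties: The Price of Anarchy of Robust Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a celebrity game, weighted players buy links at cost $\alpha$ and pay the weight of every player left farther than a critical distance $\beta$. Àlvarez et al. showed that the price of anarchy can be linear in the number of players for $\beta=2$, but their equilibrium disappears under any change of $\alpha$. We ask how inefficient a connected equilibrium can be if it must persist for all link costs in $[(1-\varepsilon)\alpha,\alpha]$. For $\beta=2$ and $0<\varepsilon\le 1/50$, the worst ratio to the optimum over games with at most $n$ players is
$$\Theta\big(\min\{n,(n^2/\varepsilon)^{1/3}\}\big),$$
with constants independent of $\varepsilon$. Thus it is $\Theta(n^{2/3})$ for every fixed $\varepsilon$ in this range, and it is linear exactly when $\varepsilon=O(1/n)$. The lower bound uses strict equilibria, and shows that linear inefficiency occurs on an open set of weights. The upper bound holds for every $\beta\ge2$ and $0<\varepsilon<1$, with a smaller exponent for $\beta\ge5$.

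## 1 Introduction

Network creation games describe networks whose links are bought by selfish nodes. Since the work of Fabrikant et al. [5], the main measure of their quality has been the Price of Anarchy (PoA), the ratio between the social cost of the worst Nash equilibrium (NE) and the optimum.

Celebrity games were introduced by Àlvarez, Blesa, Duch, Messegué and Serna [2]. Every player has a positive weight. A player pays $\alpha$ for each link she buys, plus the weights of the players at distance greater than $\beta$ from her. For $\beta\ge2$, it is shown in [2] that connected equilibria have diameter at most $2\beta+1$ and cost $O(n/\beta)$ times the optimum. For $\beta=2$, a clique with a pendant node at each vertex gives a ratio $\Omega(n)$.

The pendant nodes in that example have weight exactly $\alpha$. If links become slightly more expensive, their neighbours abandon them. If links become slightly cheaper, they start buying links themselves. De la Haye, Lenzner, Schmand and Schröder [4] pointed out this dependence on tie-breaking. For unit weights and $\beta=2$ they gave a lower bound $\Omega(\log(n/\alpha))$ that is free of it. When all weights exceed $\alpha$, the equilibria are those of the MaxBD game of Bilò, Gualà and Proietti [3], and do not depend on $\alpha$ at all [2, Sect. 5]. For $\beta=2$, the bounds in [3] on the PoA of that game are $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$.

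Sensitivity to the link cost also appears in other models. In the Sum game the PoA tends to $1$ for fixed non-integral $\alpha>2$, but not for integral $\alpha$ [6]. Schlegel's equilibria of unbounded inefficiency in the Max game exist at $\alpha=1$ and fail below it [8]. Those of Alimi et al. in the Sum game persist on an interval of link costs [1].

We study the inefficiency of an equilibrium as a function of the length of this interval. A NE is *$\varepsilon$-robust* if it remains a NE for every link cost in $[(1-\varepsilon)\alpha,\alpha]$. For $\beta=2$ and fixed $\varepsilon$, the results above place the PoA over connected $\varepsilon$-robust equilibria between $\sqrt n$ and $n$. For small $\varepsilon$ we show that neither is the right order. Our results are the following.

- Every connected NE graph $(V,E)$ with $\beta\ge2$ has diameter at most $2\beta-1$, and no player pays more than $\alpha\sqrt{2|E|}$ in weights.
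- For $\beta\ge2$ and $0<\varepsilon<1$, a connected $\varepsilon$-robust NE costs $O(\min\{n,(n^2/\varepsilon)^{1/3}\})$ times the optimum. For fixed $\varepsilon$, the exponent $2/3$ in this upper bound improves to $3/5$ when $\beta\ge5$, and tends to $1/2$ as $\beta$ grows.
- For $\beta=2$, the bound is tight up to an absolute constant for all $0<\varepsilon\le1/50$.
- For $\beta=2$ and infinitely many $n$, there is an open set of weights admitting a connected strict NE with $\Theta(n^2)$ links and ratio $\Omega(n)$. Hence no tie-breaking rule removes the linear PoA.

Section 2 gives the definitions. Section 3 deals with the diameter and the weight component of the cost, and Section 4 proves the upper bound. Section 5 constructs the matching equilibria for $\beta=2$. Section 6 lists the questions that remain.

## 2 The Model

A *celebrity game* is a tuple $\Gamma=\langle V,(w_v)_{v\in V},\alpha,\beta\rangle$ with $n=|V|\ge2$ players, weights $w_v>0$, link cost $\alpha>0$ and an integer critical distance $\beta$. We always assume $\beta\ge2$. For $X\subseteq V$ we write $w(X)=\sum_{x\in X}w_x$, and we set $W=w(V)$. A *celebrity* is a player of weight greater than $\alpha$.

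Player $v$ chooses a set $S_v\subseteq V\setminus\{v\}$ and buys a link to each of its members. The profile $S$ determines the undirected graph $G=(V,E)$ of all bought links, with distance $d$. We write
$$B_r(v)=\{x\mid d(v,x)\le r\},\qquad B(v)=B_{\beta-1}(v),\qquad F(v)=V\setminus B_\beta(v).$$
So $F(v)$ is the set of players far from $v$, and $B(z)$ is the set that a link to $z$ brings within the critical distance. For $Z\subseteq V$, let $B(Z)=\bigcup_{z\in Z}B(z)$.

The cost of $v$ is $c_v(S)=\alpha|S_v|+w(F(v))$. The social cost is $C(S)=\sum_v c_v(S)$, and its minimum is $\mathsf{opt}(\Gamma)$. A profile is a NE if every player's strategy is a best response, and a *strict* NE if it is her only best response. No link is bought twice in a NE, so there
$$C(S)=\alpha|E|+\sum_{v\in V}w(F(v)).$$

We use two facts from [2, Sect. 3]: $\mathsf{opt}(\Gamma)=\min\{\alpha,W\}(n-1)$, and every NE graph is either connected or edgeless. The edgeless graph costs exactly $W(n-1)$, so we consider only connected equilibria. In such an equilibrium somebody finds a link worth buying. Therefore $\alpha<W$ and $\mathsf{opt}(\Gamma)=\alpha(n-1)$.

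**Definition 1.** Let $0<\varepsilon<1$. A profile is an *$\varepsilon$-robust NE* of $\Gamma$ if it is a NE of $\langle V,(w_v),\alpha',\beta\rangle$ for every $\alpha'\in[(1-\varepsilon)\alpha,\alpha]$. We denote by $\mathrm{PoA}_\varepsilon(n,\beta)$ the supremum of $C(S)/\mathsf{opt}(\Gamma)$ over all games $\Gamma$ with at most $n$ players and critical distance $\beta$, and all connected $\varepsilon$-robust NE $S$ of $\Gamma$.

Measuring the ratio at another point of the interval changes it by a factor of at most $1/(1-\varepsilon)$. Near ties can also be excluded by a condition on the game itself.

**Definition 2.** A game is *$\varepsilon$-separated* if no set of players has total weight in $((1-\varepsilon)\alpha,\alpha]$.

Our upper bound needs only a common consequence of the two definitions. We say that a NE has *margin* $\varepsilon$ if
$$w(F(v)\cap B(z))\le(1-\varepsilon)\alpha\qquad\text{for all }v,z\in V.\tag{1}$$

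**Lemma 1.** *Every NE has margin $0$. Every $\varepsilon$-robust NE, and every NE of an $\varepsilon$-separated game, has margin $\varepsilon$.*

*Proof.* If $z$ is equal or adjacent to $v$, then $F(v)\cap B(z)$ is empty. Otherwise $v$ saves $w(F(v)\cap B(z))$ by adding a link to $z$. This weight is therefore at most any link cost at which the profile is a NE. All three claims follow. ∎

## 3 Diameter and weight component of Nash equilibrium graphs

The results of this section do not require robustness. We first improve the diameter bound of [2]. The argument is the one used for equal weights in [4, Lemma 10], and we check that it works for arbitrary weights.

**Proposition 1.** *A connected NE graph has diameter at most $2\beta-1$.*

*Proof.* Suppose that $d(x,y)\ge2\beta$. Then $B(y)\subseteq F(x)$ and $B(x)\subseteq F(y)$.

*Case 1: some player $z$ buys a link to $x$ or to $y$, say to $y$.* By deleting it, $z$ loses only players of $B(y)\setminus\{z\}$. Since $z\in B(y)$, we get $\alpha\le w(B(y))-w_z<w(F(x)\cap B(y))$. This contradicts Lemma 1.

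*Case 2: nobody buys a link to $x$ or to $y$.* Assume $c_x(S)\ge c_y(S)$, and let $x$ switch to $S_y$, which is the nonempty set of neighbours of $y$. Paths of length at most $\beta$ from $y$ avoid $x$, so $x$ can now use them. Also, $x$ is now at distance $2$ from $y$. Her new set of far players is thus contained in $F(y)\setminus\{x\}$. Her new cost is at most $c_y(S)-w_x<c_x(S)$, a contradiction. ∎

This exact value of the diameter matters: it says that any two balls $B(x)$ and $B(y)$ are joined by a link. We use this to bound the weight component by the number of links. Let $b_r=\min_v|B_r(v)|$ and $b=b_{\beta-1}$.

**Proposition 2.** *In a connected NE graph, every player $v$ satisfies*
$$w(F(v))\le\alpha\min\big\{\sqrt{2|E|},\ n/b\big\}.$$

*Proof.* Put $F=F(v)$. For any $x,y\in V$ there is an ordered pair $(z,z')$ of adjacent players with $x\in B(z)$ and $y\in B(z')$. If $x\ne y$, take a middle edge of a shortest path, which has length at most $2\beta-1$. If $x=y$, take any edge at $x$. By Lemma 1,
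$$w(F)^2=\sum_{x,y\in F}w_xw_y\le\sum_{(z,z'):\,\{z,z'\}\in E}w(F\cap B(z))\,w(F\cap B(z'))\le2|E|\alpha^2.$$
Moreover, every player lies in at least $b$ of the sets $B(z)$. Hence $b\,w(F)\le\sum_z w(F\cap B(z))\le n\alpha$. ∎

## 4 Bounding the price of anarchy of robust equilibria

Fix a connected NE and set
$$\rho=\frac{|E|-(n-1)}{n}.$$
By Proposition 2, a large weight component requires both many links and a small ball. We show that a positive margin limits this combination.

Part (i) of the next lemma is the argument of [3, Lemma 2]. Part (ii) is the only place where the margin is used.

**Lemma 2.** *Let $Z\subseteq V$.*

(i) *If $B(Z)=V$, then $\rho\le|Z|$.*

(ii) *If the NE has margin $\varepsilon$ and $B(Z)\supseteq B_\beta(y)$ for some player $y$, then $\varepsilon\rho\le|Z|$.*

*Proof.* A breadth-first search from $Z$ gives a forest $H\subseteq G$ that joins each player of $B(Z)$ to $Z$ by a path of length at most $\beta-1$. Let $D_v=\{z\in S_v\mid\{v,z\}\notin E(H)\}$. Since $\sum_v|D_v|=|E|-|E(H)|\ge\rho n$, some player $v$ has $|D_v|\ge\rho$.

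Let $v$ switch to $(S_v\setminus D_v)\cup(Z\setminus\{v\})$. The forest survives, so all of $B(Z)$ is now within distance $\beta$ of $v$. In case (i) she loses nobody, and the NE condition gives $|D_v|\le|Z|$.

In case (ii), a player who becomes far from $v$ lies outside $B(Z)$, and hence in $F(y)$. An old shortest path from $v$ to that player started with a deleted link, so the player also lies in $B(z)$ for some $z\in D_v$. By (1), the lost weight is at most $(1-\varepsilon)\alpha|D_v|$. The NE condition gives
$$0\le\alpha|Z|-\alpha|D_v|+(1-\varepsilon)\alpha|D_v|,$$
that is, $\varepsilon|D_v|\le|Z|$. ∎

**Lemma 3.** *We have $\rho\le n(1+\ln b)/b\le2n/\sqrt b$.*

*Proof.* We use the standard random dominating set. Select each player independently with probability $(\ln b)/b$, and then add every player $x$ for which $B(x)$ contains no selected player. The resulting set $Z$ satisfies $B(Z)=V$, and its expected size is at most $n(\ln b)/b+n/b$. Now apply Lemma 2(i) and the inequality $1+\ln b\le2\sqrt b$. ∎

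With Lemma 2(ii), the ball-growing argument of [3, Theorem 4] applies even though the diameter may exceed $\beta$. Let
$$s=\lfloor\log_3(2\beta-1)\rfloor\ge1.$$

**Lemma 4.** *If the NE has margin $\varepsilon$, then $b\ge(\varepsilon\rho)^s$.*

*Proof.* We first show that $b_{3r+1}\ge\varepsilon\rho\,b_r$ for every integer $r\ge0$ with $2r+1\le\beta$.

Fix a player $y$. Among the players at distance exactly $2r+1$ from $y$, take a maximal set with pairwise distances at least $2r+1$. Let $Z$ be this set together with $y$. A shortest path from $y$ to a player $x$ at distance $\beta$ passes through a player at distance $2r+1$ from $y$. By maximality, that player is within distance $2r$ of $Z$. Thus $d(Z,x)\le2r+\beta-(2r+1)=\beta-1$. Players closer to $y$ lie in $B(y)$.

Hence $B(Z)\supseteq B_\beta(y)$, and $|Z|\ge\varepsilon\rho$ by Lemma 2(ii). The balls $B_r(z)$, $z\in Z$, are disjoint and contained in $B_{3r+1}(y)$. This proves the inequality.

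Apply it to $r_i=(3^i-1)/2$ for $0\le i<s$. This is allowed because $2r_i+1\le3^{s-1}\le\beta$. Since $b_0=1$, $r_{i+1}=3r_i+1$ and $r_s\le\beta-1$, the lemma follows. ∎

**Theorem 1.** *Let $\beta\ge2$, $0<\varepsilon<1$ and $s=\lfloor\log_3(2\beta-1)\rfloor$. Let $S$ be a connected NE of a game $\Gamma$ with $n$ players. If $S$ is $\varepsilon$-robust or $\Gamma$ is $\varepsilon$-separated, then*
$$\frac{C(S)}{\mathsf{opt}(\Gamma)}\le1+\frac{8n}{\max\{1,\varepsilon n\}^{\,s/(2s+1)}}.$$
*In particular, $\mathrm{PoA}_\varepsilon(n,\beta)\le1+8\min\{n,(n^2/\varepsilon)^{1/3}\}$.*

*Proof.* By Lemma 1, $S$ has margin $\varepsilon$. Let $f=\max_v w(F(v))/\alpha$ and $A=\max\{1,\varepsilon n\}^{s/(2s+1)}$. Since $C(S)\le\alpha(n-1+\rho n+fn)$, the ratio is at most $1+2(\rho+f)$. It suffices to prove $\rho,f\le2n/A$.

If $\varepsilon n\le1$, then $A=1$, and we have $\rho\le n$ trivially and $f\le n$ by Proposition 2. Assume $\varepsilon n>1$, and note that $A^2\le n$.

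Suppose $\rho>n/A$. Then $\varepsilon\rho>(\varepsilon n)^{(s+1)/(2s+1)}$, so Lemma 4 gives $b>A^{s+1}\ge A^2$. Lemma 3 then gives $\rho\le2n/A$. So this bound on $\rho$ always holds. For $f$ we distinguish two cases.

*Case 1: $\rho\le n/A^2$.* By Proposition 2,
$$f^2\le2|E|\le2n+2n^2/A^2\le4n^2/A^2.$$

*Case 2: $\rho>n/A^2$.* Then $\varepsilon\rho>(\varepsilon n)^{1/(2s+1)}$, so $b>A$ by Lemma 4. Proposition 2 gives $f<n/A$.

The last assertion follows because $s/(2s+1)\ge1/3$ and the bound increases with $n$. ∎

For $\beta=2$, Lemmas 3 and 4 also give $\rho\le\sqrt{n(1+\ln n)/\varepsilon}$. So for fixed $\varepsilon$, a ratio of order $n^{2/3}$ can only come from the weight component.

## 5 Robust equilibria for $\beta=2$

In this section $\beta=2$ and $\alpha=1$, so $B(z)$ is the closed neighbourhood of $z$. Let $q$ and $m$ be powers of two with $m\ge1$ and $q\ge128m$, and put
$$k=mq,\qquad\sigma=\frac1{50m^2}.$$
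Then $\sigma\le1/50$, $k\ge128$ and $1/(k-1)\le\sigma/2$.

The construction has three kinds of players: *idols*, *patrons* and *fans*. The patrons cause the inefficiency, since most of them are far from any given fan. No link reaches more than eight patrons, and eight patrons weigh slightly less than a link costs. This near miss also makes a link to an idol, who is adjacent to eight patrons, almost free. A fan therefore prefers many links to idols to a few links to fans of other patrons.

**Idols and patrons.** Take the projective plane of order $7$, label its points by $\mathbb Z_{57}$, and let $\mathcal L$ be its set of $57$ lines. Each line has $8$ points, each point is on $8$ lines, and two points lie on exactly one line. Call the elements of $\mathbb F_q^2$ *sites*. The sets of idols and patrons are
$$T=\mathbb F_q^2\times\mathbb Z_{57},\qquad U=\mathbb F_q^2\times\mathcal L.$$
For a patron $u=(x,\ell)$, let $T_u=\{x\}\times\ell$. We call $u$ a patron *of* each idol in $T_u$. Every idol has eight patrons, all at her own site.

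**Cells.** For $\theta,\lambda,\mu\in\mathbb F_q$ with $\lambda\ne0$, consider the polynomial
$$P_{\theta,\lambda,\mu}(x_1,x_2)=x_2+\lambda(x_1+\theta x_2)^2+\mu(x_1+\theta x_2).$$
Since $2q(q-1)\le|U|\le q^2(q-1)$, we can assign distinct triples $(\theta,\lambda,\mu)$ to the patrons so that every triple with $\theta\in\{0,1\}$ is used. Let $P_u$ be the polynomial of $u$. Partition $\mathbb F_q$ into sets $J_1,\dots,J_{q/m}$ of size $m$. The *cells* of $u$ are the sets $X_{u,i}=P_u^{-1}(J_i)$.

**Lemma 5.** *Every cell has $k$ sites. Cells of different patrons share at most $4m^2$ sites. For any two distinct sites, at least $q-1$ patrons have a cell containing both.*

*Proof.* Put $\xi=x_1+\theta x_2$. In the coordinates $(\xi,x_2)$, the level set $P_{\theta,\lambda,\mu}=a$ is the graph $x_2=a-\lambda\xi^2-\mu\xi$. It has $q$ sites, which gives the first claim.

Substitute this parametrization into an equation $P_{\theta',\lambda',\mu'}=a'$ with a different triple. If $\theta'=\theta$, we get $(\lambda'-\lambda)\xi^2+(\mu'-\mu)\xi=a'-a$, which has degree $1$ or $2$. If $\theta'\ne\theta$, then $x_1+\theta'x_2=\xi+(\theta'-\theta)x_2$ has degree exactly $2$ in $\xi$, so the equation has degree exactly $4$. In both cases the two level sets share at most four sites. A cell is a union of $m$ level sets, so the second claim follows.

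Two distinct sites have different values of $x_1+\theta x_2$ for some $\theta\in\{0,1\}$. For this $\theta$ and each $\lambda\ne0$, exactly one $\mu$ makes $P_{\theta,\lambda,\mu}$ agree on them. This gives the third claim. ∎

**Fans.** Each patron $u$ has a *club* of fans
$$Y_u=\{(u,i,j)\mid1\le i\le q/m,\ j\in\mathbb Z_{57}\},$$
and $Y=\bigcup_uY_u$. Within a club we write $(u,i,j)\to(u,i',j')$ if $j'-j\in\{1,\dots,28\}$, or if $j'=j$ and $i<i'$. This is a tournament in which every fan has an incoming arc.

Given functions $\varphi_u:\mathbb F_q^2\to\mathbb Z_{57}$, the *list* of a fan $y=(u,i,j)$ is
$$L(y)=\{(x,\varphi_u(x)+j)\mid x\in X_{u,i}\}\setminus T_u.$$
We also put $M(y)=\bigcup_{y\to y'}L(y')$.

**Lemma 6.** *There is an absolute constant $q_0$ such that, for $q\ge q_0$, the functions $\varphi_u$ can be chosen with the following properties.*

(L1) *The lists of the fans in $Y_u$ partition $T\setminus T_u$. Each list has $k-1$ or $k$ idols, at most one at each site.*

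(L2) *If $y,z$ are in different clubs, then $|L(z)\cap L(y)|\le4m^2$.*

(L3) *Any two idols at different sites belong to a common list.*

(L4) *If $y,z$ are in different clubs, then $|L(z)\cap M(y)|\le0.55k$.*

*Proof.* By Lemma 5, (L1) and (L2) hold for every choice. Choose all values $\varphi_u(x)$ independently and uniformly.

Consider idols $(x,a)$ and $(x',a')$ with $x\ne x'$. At least $q-1$ patrons have $x$ and $x'$ in a common cell, and at most $114$ of them are located at $x$ or $x'$. For each of the others, the two idols share a list in its club if $\varphi_u(x)-\varphi_u(x')=a-a'$. These events are independent and have probability $1/57$. So (L3) fails for this pair with probability at most $(56/57)^{q-115}$.

Now let $y=(u,i,j)$ and $z=(u',i',j')$ with $u\ne u'$. For $x\in X_{u',i'}$, the idol $(x,\varphi_{u'}(x)+j')$ can belong to $M(y)$ only if
$$\varphi_{u'}(x)+j'-\varphi_u(x)-j\in\{0,1,\dots,28\}.$$
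These $k$ events are independent, each of probability $29/57<0.51$. By Hoeffding's inequality [7], a sum of $k$ independent indicators exceeds its mean by $\tau k$ with probability at most $e^{-2\tau^2k}$. Taking $\tau=0.04$ and using $k\ge q$, we see that (L4) fails for this pair with probability at most $e^{-0.0032q}$.

The total failure probability is at most
$$(57q^2)^2(56/57)^{q-115}+(57^2q^3)^2e^{-0.0032q}.$$
This is less than $1$ for large $q$, whatever the value of $m$. ∎

Property (L4) ensures that a new link recovers only a little more than half as many idols of $M(y)$ as a link bought within the club provides. A balanced choice of buyers serves a similar purpose for the Sum game in [1].

**The profile.** Fix such functions and let $V=T\cup U\cup Y$. Define $S$ by
$$S_t=\emptyset\quad(t\in T),\qquad S_u=T_u\quad(u\in U),$$
$$S_y=\{u\}\cup L(y)\cup\{y'\mid y\to y'\}\quad(y\in Y_u).$$
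The graph is connected, since every patron is within distance $2$ of every idol and every fan is adjacent to a patron. Restricted to idols and patrons, the closed neighbourhoods are as follows.

| Player $z$ | $B(z)\cap(T\cup U)$ |
|---|---|
| idol $t$ | $t$ and her eight patrons |
| patron $u$ | $\{u\}\cup T_u$ |
| fan $y\in Y_u$ | $\{u\}\cup L(y)$ |

We call positive weights *admissible* if
$$w_t\ge\frac14\quad(t\in T),\qquad\frac{1-2\sigma}8\le w_u\le\frac{1-\sigma}8\quad(u\in U),\qquad w(Y)<\frac\sigma2.$$
For admissible weights and an idol $t$, let
$$g(t)=1-w(B(t)\cap U)\in[\sigma,2\sigma].$$
This is the cost of a link to $t$ after discounting her eight patrons.

To handle all deviations at once we use linear programming duality for set cover with penalties. For a player $v$, let $I_v=\{z\mid v\in S_z\}$, and let
$$R_v=(T\cup U)\setminus(\{v\}\cup B(I_v))$$
be the set of idols and patrons that $v$ does not reach through links bought by others. A *certificate* for $v$ is a function $p:R_v\to\mathbb R_{\ge0}$ with $p(u)=w_u$ on patrons and $p(t)\le1/5$ on idols, such that the *loads* $\pi(z)=p(B(z)\cap R_v)$ satisfy two conditions.

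(C1) The sets $B(z)\cap R_v$, $z\in S_v$, are pairwise disjoint. Each contains an idol, and together they contain all idols of $R_v$. Moreover, $\pi(z)=1$ for every $z\in S_v$.

(C2) For every $z\notin S_v\cup\{v\}$, we have $\pi(z)\le1-\sigma/2$.

**Lemma 7.** *For admissible weights, if $v$ has a certificate, then $S_v$ is her unique best response.*

*Proof.* A change of strategy affects only links at $v$. So when $v$ plays a set $Z$, another player is within distance $2$ of her exactly when that player lies in $B(I_v\cup Z)$, with balls taken in the original graph. Put $K=R_v\setminus B(Z)$. The cost of $v$ is
$$\hat c(Z)=|Z|+w(K)$$
plus a contribution from the fans, which lies in $[0,\sigma/2)$. Since $p(R_v)\le p(K)+\sum_{z\in Z}\pi(z)$, we have
$$\hat c(Z)-p(R_v)\ge\sum_{z\in Z}(1-\pi(z))+\sum_{a\in K}(w_a-p(a)).\tag{2}$$
Every term on the right is nonnegative. For $Z=S_v$, condition (C1) shows that both sides are zero.

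Let $Z\ne S_v$. If $Z$ contains a player outside $S_v$, the first sum is at least $\sigma/2$ by (C2). Otherwise $Z$ is a proper subset of $S_v$. Then $K$ contains an idol, and the second sum is at least $1/4-1/5\ge\sigma/2$. In both cases $\hat c(Z)\ge\hat c(S_v)+\sigma/2$, and the fans cannot make up this difference. ∎

**Proposition 3.** *For all admissible weights, $S$ is a strict NE.*

*Proof.* We give a certificate for each kind of player. Only its values on idols need to be specified.

*Case 1: an idol $t$.* Her eight patrons buy links to her. By (L1), so does one fan in the club of every other patron. Hence $B(I_t)$ contains all patrons. It contains the idols at her site through her patrons, and all other idols by (L3). So $R_t=\emptyset$, and the empty function is a certificate.

*Case 2: a patron $u$.* Here $I_u=Y_u$, and (L1) gives $R_u=T_u\cup(U\setminus\{u\})$. For $t\in T_u$ set
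$$p(t)=g(t)+w_u\le2\sigma+1/8\le1/5.$$
The set $B(t)\cap R_u$ consists of $t$ and her seven other patrons, so $\pi(t)=1$. Two idols of $T_u$ have no common patron besides $u$. This proves (C1).

An idol $t\notin T_u$ has load $1-g(t)\le1-\sigma$. The closed neighbourhood of a fan, or of a patron other than $u$, contains one patron and at most one idol of $T_u$. Its load is at most $1/8+1/5$. This proves (C2).

*Case 3: a fan $y\in Y_u$.* The set $I_y=\{y'\mid y'\to y\}$ is nonempty, so $u\in B(I_y)$. By (L1), $R_y$ is the disjoint union of $T_u$, $L(y)$, $M(y)$ and $U\setminus\{u\}$. Set
$$p(t)=\begin{cases}1/8&\text{if }t\in T_u,\\ g(t)&\text{if }t\in L(y),\\ 1/|L(y')|&\text{if }t\in L(y')\text{ and }y\to y'.\end{cases}$$
The values are at most $2\sigma$ on $L(y)$, and at most $1/(k-1)\le\sigma/2$ on $M(y)$.

We have $B(u)\cap R_y=T_u$, and $B(y')\cap R_y=L(y')$ whenever $y\to y'$. For $t\in L(y)$, the set $B(t)\cap R_y$ consists of $t$ and all her eight patrons, because $t\notin T_u$. Each of these sets has total value $1$, and together they contain all idols of $R_y$. They are disjoint because the idols of $L(y)$ are at different sites. This proves (C1).

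For (C2), let $z\notin S_y\cup\{y\}$. There are five possibilities.

- If $z\in Y_u$, then $z\in I_y$ and $\pi(z)=0$.
- If $z\in T_u$, then $\pi(z)\le1/8+7(1-\sigma)/8=1-7\sigma/8$.
- If $z$ is an idol outside $T_u\cup L(y)$, then $\pi(z)\le\sigma/2+(1-\sigma)$.
- If $z$ is a patron other than $u$, then $|T_z\cap T_u|\le1$. Hence $\pi(z)\le1/8+1/8+8\cdot2\sigma\le0.57$.
- If $z$ is a fan of another club, then $B(z)$ contains one patron and at most one idol of $T_u$. By (L2) and (L4),
$$\pi(z)\le\frac18+\frac18+4m^2\cdot2\sigma+\frac{0.55k}{k-1}\le0.25+0.16+0.56=0.97.$$

Since $1-\sigma/2\ge0.99$, condition (C2) holds in every case. Lemma 7 completes the proof. ∎

**Lemma 8.** *The number of players is $114q^2+3249q^3/m\le3250q^3/m$. For all admissible weights, $C(S)/\mathsf{opt}\ge3q^2$.*

*Proof.* There are $57q^2$ idols, $57q^2$ patrons and $57q/m$ fans in each club. The inequality follows from $q/m\ge128$.

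The patrons within distance $2$ of a fan $y\in Y_u$ are $u$ and the patrons of the idols in $L(y)$. There are at most $8k+1\le q^2$ of them. So $y$ pays for at least $56q^2$ patrons, each of weight at least $0.12$, and her cost exceeds $6q^2$. At least half of the players are fans, and $\mathsf{opt}=|V|-1$. ∎

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $0<\varepsilon\le1/50$, there is an $\varepsilon$-separated game $\Gamma$ with $\beta=2$ and at most $n$ players that has a connected, strict, $\varepsilon$-robust NE $S$ with*
$$\frac{C(S)}{\mathsf{opt}(\Gamma)}\ge c\,\min\{n,(n^2/\varepsilon)^{1/3}\}.$$

*Proof.* In the construction, give weight $2$ to each idol, weight $(1-2\sigma)/8$ to each patron, and equal weights with total $\sigma/4$ to the fans.

Changing the link cost to $\alpha'\in[1-\sigma,1]$ is equivalent to keeping it at $1$ and dividing all weights by $\alpha'$. The resulting weights are admissible, because $(1-2\sigma)/(1-\sigma)\le1-\sigma$ and $\sigma/(4\alpha')<\sigma/2$. By Proposition 3, $S$ is a strict $\sigma$-robust NE.

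A set containing an idol or nine patrons weighs more than $1$. Any other set weighs at most $1-2\sigma+\sigma/4<1-\sigma$. So the game is $\sigma$-separated.

It remains to choose $q$ and $m$. Let $m_0$ be the largest power of two with $50m_0^2\varepsilon\le1$, and put $m(q)=\min\{m_0,q/128\}$. Let $q\ge128$ be the largest power of two with $3250q^3/m(q)\le n$, and take $m=m(q)$. Since $m(q)\ge1$, a sufficiently large absolute constant $n_0$ guarantees that $q$ exists and that $q\ge q_0$. The game has at most $n$ players, and $\sigma\ge\varepsilon$. By the maximality of $q$,
$$n<\frac{3250(2q)^3}{m(2q)}\le\frac{26000\,q^3}{m}.$$

*Case 1: $m=q/128$.* Then $q^2=\Omega(n)$.

*Case 2: $m=m_0$.* Then $200m^2\varepsilon>1$, so $q^6=\Omega(n^2m^2)=\Omega(n^2/\varepsilon)$.

In both cases Lemma 8 gives the required ratio. ∎

Theorems 1 and 2 together answer our question for $\beta=2$.

**Corollary 1.** *Uniformly for $0<\varepsilon\le1/50$,*
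$$\mathrm{PoA}_\varepsilon(n,2)=\Theta\big(\min\{n,(n^2/\varepsilon)^{1/3}\}\big).$$
*The same estimate holds for the worst connected NE of $\varepsilon$-separated games with $\beta=2$ and at most $n$ players.*

The densest case of the construction shows that exact ties are not needed for linear inefficiency.

**Corollary 2.** *Let $\beta=2$ and $\alpha=1$. For infinitely many $n$, there is a connected profile on $n$ players with $\Theta(n^2)$ links that is a strict NE with ratio $\Omega(n)$ for all weights in a nonempty open subset of $(0,1)^n$. In particular, these games have no celebrities.*

*Proof.* Take $m=q/128$. Then $n=\Theta(q^2)$, and each fan buys at least $q^2/128-1$ links. The admissible weight vectors in $(0,1)^n$ form a set with nonempty interior. Apply Proposition 3 and Lemma 8. ∎

## 6 Conclusions and Open Problems

For $\beta=2$ and $\varepsilon\le1/50$, we have determined how the worst inefficiency of a connected equilibrium depends on its tolerance to changes in the link cost. Forbidding ties leaves it linear, and so does a tolerance of order $1/n$. Beyond that point it decreases as $\varepsilon^{-1/3}$, down to order $n^{2/3}$ for constant tolerance. This is still polynomially worse than what can happen when all players are celebrities.

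We have no matching lower bound for $\beta\ge3$. For fixed $\varepsilon$, Theorem 1 rules out the exponent $2/3$ when $\beta\ge5$. It remains open whether $2/3$ is attained for $\beta=3$ or $\beta=4$, and whether the exponent ever falls below $1/2$.

We have not optimized the constant $1/50$. The construction needs links to idols to be much cheaper, after discounting patrons, than links to fans. It therefore does not decide whether the order $n^{2/3}$ persists for every fixed $\varepsilon<1$.
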